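# Sharp Bounds on the Size of Succinct Supports, with Applications to Tensor Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for succinct stochastic bandits are built from succinct supports, and from groups of units whose transversals are all supports. We ask how large these objects can be. For real $d\times\cdots\times d$ tensors of any fixed order $k\ge3$, we prove that the largest support has $(1+o(1))(\pi d/2)^{k/2}$ units. This exceeds the $d^{k/2}$ units of the matrix multiplication tensor. We also prove that $s$ groups have effective size at most $d^k/s^{k/(k-1)}$, and that this size is attainable up to a constant exactly when $s=O((d/\log d)^{k/2})$. This caps what the framework of Zeng and Honorio can prove for tensors. Using the same construction, we pass the cap and show that the entry-sparse regret lower bound holds for succinct tensors throughout this range of $s$.

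## 1 Introduction

In a stochastic linear bandit, an agent repeatedly chooses an action $A_t$ and observes a noisy version of $\langle A_t,\theta\rangle$. In high dimensions, learning is feasible only if $\theta$ has some structure, such as few non-zero entries, few non-zero rows or low rank.

Zeng and Honorio [16] describe these structures with one definition. Given a set $\mathcal U$ of unit vectors, called units, they say that $E_1,\dots,E_s\in\mathcal U$ form a *succinct support* if

$$\sup_{E\in\mathcal U}\ \sum_{i=1}^s|\langle E,E_i\rangle|=1. \tag{1}$$

Their regret bound takes as input about $s$ groups of units, each of effective size $p$, such that every choice of one unit per group is a support. Its data-rich term is $s\sqrt{pn}$. The reach of the method therefore depends on a geometric question: **which pairs $(s,p)$ exist?**

For $d\times d$ matrices, the units of a support have orthogonal left factors and orthogonal right factors. Hence $s\le d$, and the groups lie in diagonal blocks. Tensors, which [16] leaves for future work, behave differently. If $d=m^2$, the $m^k=d^{k/2}$ terms of $\operatorname{tr}(X_1\cdots X_k)$ form a support, since taking entrywise absolute values gives $\operatorname{tr}(|X_1|\cdots|X_k|)\le\prod_j\|X_j\|_F$. No support made of standard basis tensors is larger, as one sees by testing (1) on the constant tensor. We show that general supports can be larger, and we find their maximal size.

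**Table 1:** Results for real tensors of order $k\ge3$ and side $d$. The last two entries of the right column hold for $s=O((d/\log d)^{k/2})$.

| | Earlier work | This paper |
|---|---|---|
| Largest support | at least $d^{k/2}$ for square $d$ [3]; at most $d^{k-1}$ [13] | $(1+o(1))(\pi d/2)^{k/2}$, Theorem 3.4 |
| Largest $p$ for $s$ groups | $d^2/s^2$ attained for matrices [16] | $\Theta(d^k/s^{k/(k-1)})$, Theorem 3.7 |
| Regret lower bound | $\min(C_{\min}^{-1/3}s^{1/3}n^{2/3},\,d\sqrt n)$ for matrices [16] | $\min(n,\,C_{\min}^{-1/3}s^{2/3}n^{2/3},\,\sqrt{sd^kn})$, Corollary 4.1 |

**Related Work.** Condition (1) is the non-strict form of Tropp's exact recovery condition [14] for orthonormal atoms. Derksen [3] studied it for complex tensors under the name 2-orthogonality, and showed that matrix multiplication satisfies it. As we recall that paper, it also states that 2-orthogonality is preserved by Kronecker products, and combines this with an averaging argument to obtain $s\le d^{k/2}$. We use the same averaging argument, but our results contradict those two statements (Corollary 4.3). The matrix multiplication example is unaffected, and no proof below relies on [3].

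Ribot, Horobet, Seigal and Teixeira Turatti [13] study the weaker condition that any two terms are orthogonal in two factors. Such decompositions have at most $d^{k-1}$ terms, and Latin hypercubes attain this length. Ribot [12] studies their basis-aligned version. We start from a Latin hypercube, enlarge its cells to blocks, and rotate each cell independently. Our analysis splits a sum into light and heavy parts, in the manner of Kahn and Szemerédi [4]. We know of no earlier work on the extremal problem for groups.

The information-regret trade-off for sparse bandits is due to Hao, Lattimore and Wang [5], and its $s^{2/3}$ dependence appears in [7] and [16]. Lower bounds for low-rank matrices appear in [8, 11, 16], and a bound of order $\sqrt{d^kn}$ for rank-one polynomial rewards appears in [6]. For the larger class of tensors of rank at most $s$, the rate $\sqrt{sd^kn}$ at large $n$ already follows from the entry-sparse bound in [9]. That reduction guarantees neither succinct parameters nor, at the original scale, actions of bounded spectral norm.

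**Contributions.** In Section 3.2 we determine the largest support, with its leading constant, over both $\mathbb R$ and $\mathbb C$. In Section 3.3 we determine the largest groups and the range of $s$ in which they exist. In Section 4 we prove a regret lower bound for succinct tensors that no choice of groups in [16] can match. The geometric bounds are sharp. We do not claim that the regret bound is minimax optimal.

## 2 Preliminaries

We first recall the definitions of [16], specialized to tensors, and then collect the standard tools we use.

### 2.1 Problem setting

**Tensor Space.** Let $\mathbb V=(\mathbb F^d)^{\otimes k}$ with its usual inner product, and let

$$\mathcal U=\{a_1\otimes\cdots\otimes a_k:\ \|a_1\|=\dots=\|a_k\|=1\}.$$

We allow $\mathbb F\in\{\mathbb R,\mathbb C\}$ in Sections 3.1, 3.2 and 4.3. Elsewhere $\mathbb F=\mathbb R$.

**Succinctness.** A tensor is *$s$-succinct* if it equals $\sum_{i=1}^s c_iE_i$ for some support $\{E_i\}$ and some scalars $c_i$, possibly zero. Every non-empty subset of a support is a support. Let $Q(X)=\sup_{E\in\mathcal U}|\langle X,E\rangle|$ be the spectral norm and $R$ its dual, the nuclear norm. By [16, Lemmas 3.1 and 3.2], an $s$-succinct tensor has $Q=\max_i|c_i|$ and $R=\sum_i|c_i|$.

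**Stochastic Linear Bandit.** In round $t$, a policy $\pi$ chooses $A_t$ from a fixed set $\mathcal A\subset\mathbb V$ and observes $\langle A_t,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. We write

$$R_n^\pi(\mathcal A,\theta)=\mathbb E_\theta\sum_{t=1}^n\max_{X\in\mathcal A}\langle X-A_t,\theta\rangle,\qquad C_{\min}(\mathcal A)=\max_{\nu}\min_{\|\beta\|=1}\mathbb E_{X\sim\nu}\langle X,\beta\rangle^2,$$

where $\nu$ ranges over distributions on $\mathcal A$.

**Notation.** The order $k\ge3$ is fixed, constants may depend on it, and limits are taken as $d\to\infty$. We write $[N]=\{1,\dots,N\}$. We set $\kappa=\pi/2$ if $\mathbb F=\mathbb R$ and $\kappa=4/\pi$ if $\mathbb F=\mathbb C$.

### 2.2 Techniques

**Spherical Averages.** Let $\mu_b$ be the mean of $|\langle a,x\rangle|$, where $x$ is a unit vector and $a$ is uniform on the unit sphere of $\mathbb F^b$. A standard Gaussian vector $\gamma\in\mathbb F^b$ satisfies $\kappa^{-1/2}=\mathbb E|\gamma_1|=\mu_b\,\mathbb E\|\gamma\|$. Since $\mathbb E\|\gamma\|\le\sqrt b$ and $\mathbb E\|\gamma\|\sim\sqrt b$,

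$$\mu_b\ge(\kappa b)^{-1/2},\qquad \mu_b\sim(\kappa b)^{-1/2}\quad(b\to\infty). \tag{2}$$

**Entropy.** Let $\rho$ be a positive semidefinite operator of trace one on $\mathbb V$. Let $\rho_J$ be its partial trace onto the factors in $J\subseteq[k]$. The entropy $S(\rho)=-\operatorname{tr}\rho\log\rho$ lies between $-\log\operatorname{tr}\rho^2$ and $\log\operatorname{rank}\rho$. Strong subadditivity [10] gives

$$S(\rho)-S(\rho_{[k]\setminus\{j\}})\le S(\rho_{[j]})-S(\rho_{[j-1]}).$$

Summing over $j$ yields the quantum form of Han's inequality (see also [2]):

$$(k-1)S(\rho)\le\sum_{j=1}^kS(\rho_{[k]\setminus\{j\}}). \tag{3}$$

**KL-divergence Decomposition.** For a fixed policy, the laws of the trajectory satisfy [9]

$$\mathrm{KL}(\mathbb P_{\theta'};\mathbb P_\theta)=\tfrac12\,\mathbb E_{\theta'}\sum_{t=1}^n\langle A_t,\theta-\theta'\rangle^2. \tag{4}$$

## 3 Main results

We first give a criterion for a family of units to be a support. We then apply it to single supports and to groups.

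### 3.1 Block model

The lemmas of this subsection are proved in Appendix A. The first is a necessary condition that also appears in [3].

**Lemma 3.1.** *Any two units of a support are orthogonal in at least two factors.*

We enforce this condition combinatorially.

**Definition 3.1 (blocks, cells and codes).** Given $N\le d$, let $B_1,\dots,B_N\subset\mathbb F^d$ be mutually orthogonal coordinate subspaces of dimension $b=\lfloor d/N\rfloor$. Write $x[v]$ for the norm of the projection of $x$ onto $B_v$. The *cell* of a word $e\in[N]^k$ is $B_{e_1}\otimes\cdots\otimes B_{e_k}$. A *code* is a non-empty set $\mathcal C\subset[N]^k$ in which any two words differ in at least two positions.

*Remark.* The parity code $\{e:\sum_je_j\equiv0\bmod N\}$ has $N^{k-1}$ words. In any code, a word is determined by any $k-1$ of its letters. Fixing $e_3,\dots,e_k$ and applying the Cauchy–Schwarz inequality therefore gives, for non-negative $w^1,\dots,w^k\in\mathbb R^N$,

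$$\sum_{e\in\mathcal C}\prod_{j=1}^kw^j_{e_j}\le\|w^1\|_2\|w^2\|_2\prod_{j\ge3}\|w^j\|_1. \tag{5}$$

Any two positions can play the role of the first two.

Now choose unit vectors $a_{e,j}\in B_{e_j}$ for $e\in\mathcal C$ and $j\in[k]$, and put $E_e=a_{e,1}\otimes\cdots\otimes a_{e,k}$. For a threshold $\tau\in(0,1]$, define the truncated sum

$$W(x^1,\dots,x^k)=\sum_{e\in\mathcal C}\prod_{j=1}^k\min\big(|\langle a_{e,j},x^j\rangle|,\ \tau\,x^j[e_j]\big).$$

**Lemma 3.2 (support criterion).** *For every $\epsilon\in(0,1)$ there is $\delta=\delta(k,\epsilon)\in(0,1/2)$ such that $\{E_e\}_{e\in\mathcal C}$ is a support whenever the following conditions hold for some $\tau,\eta>0$.*

1. *$\tau,\eta\le\delta$ and $\tau^kN^{(k-3)/2}\le\delta\eta$.*
2. *For all $j$ and $v$, every set $T\subseteq\mathcal C$ of at most $\lceil2/\tau^2\rceil$ words with $e_j=v$ satisfies $\sum_{e\in T}|\langle a_{e,j},x\rangle|^2\le(1+\delta)\|x\|^2$ for all $x$.*
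3. *$W(x^1,\dots,x^k)\le(1-\epsilon)\|x^1\|\|x^2\|+\delta$ whenever all $\|x^j\|\le1$ and $\max_vx^1[v]\le\eta$.*

The hypotheses allow some slack, while the conclusion is the exact identity (1). Random bases supply the first two conditions.

**Lemma 3.3 (random bases).** *For each $\delta\in(0,1/2)$ there is a constant $L$ with the following property. Suppose $N^{k-1}\le(2d)^{k/2}$, and set*

$$\tau=L\sqrt{(\log d)/b},\qquad\eta=d^{-1/4}.$$

*For every $e\in[N]^k$ and $j\in[k]$, draw an independent, uniformly random orthonormal basis $O_{e,j}$ of $B_{e_j}$. Then, uniformly in $N$:*

- *$b=\Omega(d^{1/4})$ and $Nb=(1-o(1))d$;*
- *condition 1 holds for large $d$;*
- *with probability $1-o(1)$, condition 2 holds simultaneously for all codes and all choices $a_{e,j}\in O_{e,j}$.*

### 3.2 The largest support

**Theorem 3.4.** *Every support in $(\mathbb F^d)^{\otimes k}$ has at most $(\kappa d)^{k/2}$ units. For every fixed $k\ge3$, there are supports with $(1-o(1))(\kappa d)^{k/2}$ units.*

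*Proof.* **Step 1: Upper bound.** Average the sum in (1) over a unit with independent uniform factors. This gives $s\mu_d^k\le1$, and (2) gives $s\le(\kappa d)^{k/2}$.

**Step 2: Construction.** Fix $\epsilon\in(0,1/2)$. Take $\delta$ from Lemma 3.2 and $\tau,\eta$ from Lemma 3.3. Let $N$ be the largest integer with

$$N^{k-1}\le(1-2\epsilon)(\kappa d)^{k/2}.$$

Let $\mathcal C$ be the parity code, and let $a_{e,j}$ be the first vector of $O_{e,j}$. Since $\kappa<2$, Lemma 3.3 applies. Conditions 1 and 2 therefore hold with probability $1-o(1)$.

**Step 3: Mean of the truncated sum.** Fix vectors $x^j$ of norm at most one, so that $\sum_vx^j[v]\le\sqrt N$. By independence and (5),

$$\mathbb EW\le\mu_b^k\sum_{e\in\mathcal C}\prod_jx^j[e_j]\le\mu_b^kN^{(k-2)/2}\|x^1\|\|x^2\|.$$

By (2), the coefficient on the right equals $(1+o(1))N^{k-1}/(\kappa Nb)^{k/2}$. For large $d$, it follows that

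$$\mathbb EW\le(1-\epsilon)\|x^1\|\|x^2\|. \tag{6}$$

**Step 4: Uniform concentration.** The following claim is proved in Appendix B.1.

**Claim 3.5.** *Condition 3 holds with probability $1-o(1)$.*

By Lemma 3.2, some outcome of the construction is a support. It has $N^{k-1}=(1-2\epsilon-o(1))(\kappa d)^{k/2}$ units, and $\epsilon$ was arbitrary. $\square$

*Remark.* For real tensors of order three, the largest support has about $1.97\,d^{3/2}$ units, nearly twice as many as matrix multiplication. The hypothesis $k\ge3$ is necessary, because the maximum for matrices is $d$.

### 3.3 The largest groups

The following definition isolates the requirements on groups in [16, Assumption 3.7].

**Definition 3.2.** Finite non-empty sets $\mathcal G_1,\dots,\mathcal G_s\subset\mathcal U$ form an *$(s,p)$-family* if every tuple in $\mathcal G_1\times\cdots\times\mathcal G_s$ is a support and

$$\frac1{|\mathcal G_i|}\sum_{E\in\mathcal G_i}\langle X,E\rangle^2\le\frac1p\qquad\text{for all } i\in[s],\ X\in\mathcal G_i.$$

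For orthonormal groups of equal size, one can take $p$ to be that size. We construct such families from a basis that works for all codes at once.

**Theorem 3.6.** *There is $c_0>0$ such that the following holds for large $d$ and all $N$ with $N^{k-1}\le c_0(d/\log d)^{k/2}$. The cell of each $e\in[N]^k$ has an orthonormal basis $\mathcal B_e\subset\mathcal U$ such that, for every code $\mathcal C$, every choice of one unit from each $\mathcal B_e$ with $e\in\mathcal C$ is a support.*

*Proof.* Use Lemmas 3.2 and 3.3 with $\epsilon=1/2$, and fix bases for which condition 2 holds for all codes and choices. Let $\mathcal B_e$ be the product basis $O_{e,1}\otimes\cdots\otimes O_{e,k}$. For any code and any choice of units, (5) gives

$$W\le\tau^kN^{(k-2)/2}\|x^1\|\|x^2\|,\qquad \tau^kN^{(k-2)/2}=\frac{L^k(\log d)^{k/2}N^{k-1}}{(Nb)^{k/2}}\le2c_0L^k.$$

Condition 3 follows with $c_0=\min(1,L^{-k}/4)$. $\square$

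**Theorem 3.7.** *Let $p^*(s)=d^k/s^{k/(k-1)}$.*

1. *Every $(s,p)$-family has $p\le p^*(s)$.*
2. *For large $d$ and $s=N^{k-1}\le c_0(d/\log d)^{k/2}$, there is an $(s,\lfloor d/N\rfloor^k)$-family. It attains $p^*(s)$ when $N$ divides $d$.*
3. *For every $\epsilon>0$ there is $C$ such that, for large $d$, every $(s,p)$-family with $s>C(d/\log d)^{k/2}$ has $p\le d^{k-1+\epsilon}/s$.*

*Proof.* Part 2 follows from Theorem 3.6 by taking as groups the bases $\mathcal B_e$ along the parity code. For the other parts, fix an $(s,p)$-family.

**Step 1: Orthogonal marginals.** Let $\rho^i$ be the average of the orthogonal projections onto the units of $\mathcal G_i$. Definition 3.2 gives $\operatorname{tr}(\rho^i)^2\le1/p$. Delete the $j$-th factor of each unit of $\mathcal G_i$, and let $r_{ij}$ be the dimension of the span of the resulting tensors. For fixed $j$, these $s$ spans are mutually orthogonal by Lemma 3.1. Hence

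$$\sum_{i=1}^sr_{ij}\le d^{k-1}\qquad(j\in[k]). \tag{7}$$

**Step 2: Bound through entropy.** By (3), we have $(k-1)\log p\le\sum_j\log r_{ij}$ for every $i$. Average over $i$, and use (7) and the concavity of the logarithm. This gives $(k-1)\log p\le k\log(d^{k-1}/s)$, which is part 1.

**Step 3: Large groups are spread in every factor.** Suppose $p>d^{k-1+\epsilon}/s$. By (7) and Markov's inequality, at least $s/2$ groups satisfy $r_{ij}\le2kd^{k-1}/s$ for all $j$. Fix such a group.

In an orthonormal basis of the span from Step 1, the marginal $\rho^i_{\{j\}}$ is the sum of $r_{ij}$ diagonal blocks of $\rho^i$. Let $\bigotimes_ja_j$ and $\bigotimes_ja_j'$ be independent uniform elements of $\mathcal G_i$. The Cauchy–Schwarz inequality gives

$$\mathbb E\langle a_j,a'_j\rangle^2=\operatorname{tr}(\rho^i_{\{j\}})^2\le r_{ij}\operatorname{tr}(\rho^i)^2\le2kd^{-\epsilon}\qquad(j\in[k]). \tag{8}$$

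**Step 4: A random test tensor.** Let $\Gamma=\gamma^1\otimes\cdots\otimes\gamma^k$ have independent standard Gaussian factors. The following claim is proved in Appendix B.2.

**Claim 3.8.** *Let $u=\sqrt{\epsilon\log d/(4k)}$. For large $d$, every group satisfying (8) has $\mathbb E\max_{E\in\mathcal G_i}|\langle E,\Gamma\rangle|\ge\frac12(u/2)^k$.*

The maximizers, one from each group, form a support. Therefore $\sum_i\max_{E\in\mathcal G_i}|\langle E,\Gamma\rangle|\le\prod_j\|\gamma^j\|$. Taking expectations gives $\frac s4(u/2)^k\le d^{k/2}$, which proves part 3. $\square$

*Remark.* Rounding $N$ up and discarding groups gives $p\ge4^{-k}p^*(s)$ for every $s\le2^{-k}c_0(d/\log d)^{k/2}$. By Theorem 3.4, the bound in part 3 is $O(d^{\epsilon-1/4})\,p^*(s)$. The best $p$ thus drops by a polynomial factor once $s$ passes the order $(d/\log d)^{k/2}$.

*Remark.* Rotating the cells is essential. If the groups were the standard bases of their cells, the first vectors of these bases would form a support of standard basis tensors in $(\mathbb R^N)^{\otimes k}$. This would force $s\le N^{k/2}$, and hence $p\le d^k/s^2$.

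## 4 Applications

We now prove a regret lower bound, compare it with the best bound available from groups, and return to Kronecker products.

### 4.1 Succinct tensor bandits

If $Q(X)\le1$, then every fiber of $X$ has norm at most one, so $\|X\|^2\le d^{k-1}$. Every set of such actions therefore has $C_{\min}\le1/d$. The next result covers this whole range up to a constant. Its proof transplants the sparse-bandit argument of [5, 7, 9] to the basis of Theorem 3.6.

**Corollary 4.1.** *There is $c>0$ such that the following holds for large $d$. Let $2\le s\le c(d/\log d)^{k/2}$ and $0<\lambda\le c/d$. There is a finite action set $\mathcal A\subset\{Q\le1\}$ with $C_{\min}(\mathcal A)\ge\lambda$ such that, for every $n$ and every policy $\pi$, some $s$-succinct $\theta$ with $R(\theta)\le1$ satisfies*

$$R_n^\pi(\mathcal A,\theta)\ge\frac1{24}\min\Big(n,\ \lambda^{-1/3}s^{2/3}n^{2/3},\ \sqrt{sd^kn}\Big). \tag{9}$$

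*Proof.* **Step 1: Compatible units.** Apply Theorem 3.6 with $N=\lceil(2ks)^{1/(k-1)}\rceil$. The union $\mathcal B$ of the bases $\mathcal B_e$ is orthonormal and has $(Nb)^k\ge d^k/2$ elements. Call two of them *compatible* if their words differ in at least two positions. Pairwise compatible elements form a support.

Each element is incompatible with at most a fraction $k/N^{k-1}\le1/(2s)$ of $\mathcal B$, itself included. Given any $s$ or fewer elements, at least $d^k/4$ elements are therefore compatible with all of them.

**Step 2: Construction of the action set.** Fix $E_0\in\mathcal B$ and put $r=s-1$. Let $\mathcal T$ be the set of tuples $(E_1,\dots,E_r)$ for which $E_0,\dots,E_r$ are pairwise compatible. Let $\mathcal S$ be the set of their sums $\sum_{i=1}^rE_i$, each of which has $Q=1$.

Hoeffding's inequality and a net on each of the $k$ spheres give a tensor $Z$ with entries $\pm1$ and $Q(Z)=O(\sqrt d)$. Choose $c$ small enough that $\sqrt\lambda\,Q(Z)\le1/8$, and set

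$$\mathcal H=\Big\{\tfrac12E_0+\sqrt\lambda\,(D_1\otimes\cdots\otimes D_k)Z:\ D_j\text{ diagonal with entries }\pm1\Big\},\qquad\mathcal A=\mathcal S\cup\mathcal H.$$

The actions in $\mathcal H$ have $Q\le5/8$. Under uniformly random signs, the entries of $(D_1\otimes\cdots\otimes D_k)Z$ are centered and uncorrelated, with unit variance. Hence $C_{\min}(\mathcal A)\ge\lambda$.

**Step 3: Parameters.** Draw $(E_1,\dots,E_r)$ uniformly from $\mathcal T$, and set

$$\Delta=\frac16\min\Big(\frac1r,\ (\lambda rn)^{-1/3},\ \sqrt{\frac{d^k}{rn}}\Big),\qquad\theta=-\frac12E_0+\Delta\sum_{i=1}^rE_i.$$

Both $\theta$ and each $\theta-\Delta E_i$ are $s$-succinct with $R\le1$. Under any of these parameters, actions in $\mathcal S$ have non-negative mean reward, and actions in $\mathcal H$ have mean reward at most $-1/8$.

Suppose for contradiction that $\pi$ has regret below $rn\Delta/2$ on all these parameters. Under each of them, it then plays $\mathcal H$ at most $4rn\Delta$ times in expectation.

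Let $T(E)$ count the rounds in which the action lies in $\mathcal S$ and has $E$ as a summand. Comparing with the action $\sum_iE_i$ gives

$$R_n^\pi(\mathcal A,\theta)\ge\Delta\sum_{i=1}^r\big(n-\mathbb E_\theta T(E_i)\big). \tag{10}$$

**Step 4: Bound through KL-divergence.** Fix $i$ and condition on the other units, which fixes $\theta'=\theta-\Delta E_i$. Then $E_i$ is uniform on a set of at least $d^k/4$ elements of $\mathcal B\setminus\{E_0\}$. Write $\operatorname{avg}$ for the average over $E$ in this set.

The sum $\sum_{E\in\mathcal B\setminus\{E_0\}}\langle A,E\rangle^2$ equals $r$ for $A\in\mathcal S$, and is at most $\lambda d^k$ for $A\in\mathcal H$. By (4),

$$\operatorname{avg}\mathrm{KL}(\mathbb P_{\theta'};\mathbb P_{\theta'+\Delta E})\le\frac{2\Delta^2}{d^k}\big(rn+4rn\Delta\lambda d^k\big)\le\frac1{18}+\frac1{27}<\frac18.$$

Moreover, $\operatorname{avg}\mathbb E_{\theta'}T(E)\le4rn/d^k\le n/4$. Pinsker's and Jensen's inequalities then give

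$$\operatorname{avg}\mathbb E_{\theta'+\Delta E}T(E)\le n/4+n\sqrt{1/16}=n/2.$$

By (10), the mean regret over $\mathcal T$ is at least $rn\Delta/2$, a contradiction. Since $r\ge s/2$, the bound (9) follows. $\square$

*Remark.* For $\lambda\asymp1/d$, the middle term of (9) is the smallest when $s^2d\lesssim n\lesssim d^{3k-2}/s$. This window is polynomially long for every admissible $s$, including $s\gg d$.

### 4.2 The limit of group-based lower bounds

At succinctness level $s$, Assumption 3.7 of [16] requires an $(s',p)$-family with $s'\ge2s/3$. The resulting bound [16, Theorem 3.8] is at most $s\sqrt{pn}$.

**Corollary 4.2.** *For tensors of order $k$, every lower bound obtained from [16, Theorem 3.8] is*

$$O\Big(s^{\frac{k-2}{2k-2}}\sqrt{d^kn}\Big).$$

*For $s$ as in Corollary 4.1 and large $n$, it is therefore below the worst-case minimax regret by a factor $\Omega(s^{1/(2k-2)})$.*

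*Proof.* Substitute $p\le p^*(2s/3)$ from Theorem 3.7 into $s\sqrt{pn}$, and compare with (9). $\square$

The loss comes from requiring every transversal to be a support. The proof of Corollary 4.1 only needs a constant fraction of the units to remain available once the others are fixed.

### 4.3 Kronecker products

The Kronecker product of the units $\bigotimes_ja_j$ and $\bigotimes_ja'_j$ is the unit $\bigotimes_j(a_j\otimes a_j')$ of $(\mathbb F^{d^2})^{\otimes k}$.

**Corollary 4.3.** *Over both $\mathbb R$ and $\mathbb C$, for large $d$, there is a support with more than $\sqrt{\dim\mathbb V}$ units whose Kronecker square is not a support.*

*Proof.* Take a largest support, and recall that $\kappa>1$. Its Kronecker square has $(1+o(1))\kappa^kd^k$ units. By Theorem 3.4, a support in $(\mathbb F^{d^2})^{\otimes k}$ has at most $\kappa^{k/2}d^k$ units. $\square$

## 5 Future Work

The minimax regret of succinct tensor bandits with growing $s$ is not determined here. Our hard instances use a finite basis, whereas each unit has order $d$ degrees of freedom, so (9) may be improvable by powers of $d$. On the geometric side, it would be useful to have explicit supports with more than $d^{k/2}$ units. The largest support for fixed $d$ and growing order also remains to be determined.

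# Supplementary Material

## A Proofs of the block-model lemmas

### A.1 Proof of Lemma 3.1

Let $E=\bigotimes_ja_j$ and $E'=\bigotimes_ja'_j$ belong to a support. Testing (1) on $E$ shows that $\langle E,E'\rangle=0$, so we may assume $a_1\perp a_1'$. Put $z=\prod_{j\ge2}|\langle a_j,a_j'\rangle|$. Testing on $(\cos\phi\,a_1+\sin\phi\,a_1')\otimes a_2\otimes\cdots\otimes a_k$ gives $\cos\phi+z\sin\phi\le1$ for all small $\phi>0$. Hence $z=0$. $\square$

### A.2 Proof of Lemma 3.2

In this proof, $O(\cdot)$ hides constants that depend only on $k$. Let $F(X)=\sum_{e\in\mathcal C}|\langle E_e,X\rangle|$. Since $F(E_e)\ge1$, it suffices to prove $F(X)\le1$ for every $X=x^1\otimes\cdots\otimes x^k$ with unit factors.

**Step 1: Separating the large correlations.** Write $|\langle a_{e,j},x^j\rangle|=g_j(e)+h_j(e)$, where

$$h_j(e)=\min\big(|\langle a_{e,j},x^j\rangle|,\ \tau x^j[e_j]\big).$$

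All these numbers lie in $[0,1]$.

Fix $j$ and $v$, and apply condition 2 to the projection of $x^j$ onto $B_v$. Fewer than $\lceil2/\tau^2\rceil$ words with $e_j=v$ have $g_j(e)>0$, since that many would have squared correlations summing to more than $2x^j[v]^2$. Condition 2 therefore applies to the set of all such words, and gives

$$\sum_{e:\,e_j=v}g_j(e)^2\le(1+\delta)x^j[v]^2,\qquad\text{so}\qquad\|g_j\|_2^2\le1+\delta. \tag{11}$$

Expand $F(X)=\sum_e\prod_j(g_j(e)+h_j(e))$ into $2^k$ sums, and apply the Cauchy–Schwarz inequality to the mixed ones.

- A sum with at least two factors $g$ and at least one factor $h$ is at most $(1+\delta)\tau$.
- A sum whose only factor $g$ is $g_i$ is at most
$$\|g_i\|_2\,\tau^{k-1}\Big(\sum_e\prod_{j\ne i}x^j[e_j]^2\Big)^{1/2}\le2\tau,$$
because a word is determined by its letters outside position $i$.

With $G=\sum_e\prod_jg_j(e)$, we obtain

$$F(X)\le G+W(x^1,\dots,x^k)+O(\delta). \tag{12}$$

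**Step 2: The two main terms share a budget.** For $j=1,2$, call $v$ *heavy* for $x^j$ if $x^j[v]>\eta$. Let $\tilde x^j$ be $x^j$ with its heavy blocks set to zero. Put $\alpha_j=\|x^j-\tilde x^j\|$ and $\beta_j=\|\tilde x^j\|$. Since $\alpha_j^2+\beta_j^2=1$, we have $\alpha_1\alpha_2+\beta_1\beta_2\le1$.

In $G$, the words with $e_1$ not heavy contribute at most $\eta\|g_2\|_2\|g_3\|_2$. Those with $e_2$ not heavy contribute at most $\eta\|g_1\|_2\|g_3\|_2$. By (11), the remaining words contribute at most $(1+\delta)\alpha_1\alpha_2$. Thus

$$G\le\alpha_1\alpha_2+O(\delta).$$

The heavy block norms of $x^1$ sum to at most $1/\eta$. By (5), with the $\ell_2$ norms in positions 2 and 3, the words with $e_1$ heavy contribute at most $\tau^kN^{(k-3)/2}/\eta\le\delta$ to $W$. The same bound holds for the words with $e_2$ heavy. The remaining words contribute $W(\tilde x^1,\tilde x^2,x^3,\dots,x^k)$. Condition 3 now gives

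$$W(x^1,\dots,x^k)\le(1-\epsilon)\beta_1\beta_2+3\delta\le(1-\epsilon)(1-G)+O(\delta).$$

Substituting in (12),

$$F(X)\le1-\epsilon(1-G)+O(\delta). \tag{13}$$

Since $G\le1+O(\delta)$, this shows that $F\le2$ on all of $\mathcal U$ when $\delta$ is small.

**Step 3: A violation is close to one unit.** Suppose $F(X)>1$. By (13), $G\ge1-O(\delta/\epsilon)$. Let $M=\max_e|\langle E_e,X\rangle|$, attained at the word $o$. Hölder's inequality and (11) give

$$G\le M^{1-2/k}\sum_e\prod_jg_j(e)^{2/k}\le(1+\delta)M^{1-2/k}.$$

As $k\ge3$, it follows that $M\ge1-O(\delta/\epsilon)$.

**Step 4: There is no violation close to a unit.** After multiplying each $x^j$ by a scalar of modulus one, write

$$x^j=\sqrt{1-\sigma_j^2}\;a_{o,j}+\sigma_jy^j,$$

where $\sigma_j\ge0$ and $y^j$ is a unit vector orthogonal to $a_{o,j}$. By Step 3, $\sigma=\max_j\sigma_j$ satisfies $\sigma^2=O(\delta/\epsilon)$.

For $J\subseteq[k]$, let $X_J$ be the unit with factors $y^j$ for $j\in J$ and $a_{o,j}$ for $j\notin J$. Only words that agree with $o$ outside $J$ contribute to $F(X_J)$. The word $o$ itself contributes only when $J$ is empty.

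- If $|J|\le1$, no other word agrees with $o$ outside $J$. Hence $F(X_\emptyset)=1$, and $F(X_J)=0$ when $|J|=1$.
- If $|J|=2$, choose $j\notin J$. For each contributing word $e$, condition 2 applied to $\{e,o\}$ gives $1+|\langle a_{e,j},a_{o,j}\rangle|\le1+\delta$. The contributing words use each block at most once in each position of $J$. The Cauchy–Schwarz inequality then gives $F(X_J)\le\delta$.
- If $|J|\ge3$, Step 2 gives $F(X_J)\le2$.

Expanding $X$ in the tensors $X_J$ and using the triangle inequality,

$$F(X)\le\sqrt{1-\sigma^2}+k^2\delta\sigma^2+2^{k+1}\sigma^3\le1-\sigma^2\Big(\frac12-k^2\delta-2^{k+1}\sigma\Big).$$

The right side is at most one when $\delta$ is small in terms of $k$ and $\epsilon$. This contradicts $F(X)>1$. $\square$

### A.3 Proof of Lemma 3.3

We have $N\le(2d)^{k/(2k-2)}\le(2d)^{3/4}$. Hence $b=\Omega(d^{1/4})$ and $Nb=(1-o(1))d$, and both $\tau$ and $\eta$ tend to zero. Moreover,

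$$\tau^kN^{(k-3)/2}=O\big((\log d)^{k/2}N^{k-3/2}d^{-k/2}\big)=O\big((\log d)^{k/2}d^{-k/(4k-4)}\big)=o(\eta).$$

This proves condition 1.

For condition 2 we use the standard restricted isometry argument [1]. Let $m=\lceil2/\tau^2\rceil$, so that $m\le3b/(L^2\log d)$ for large $d$. Fix $j$ and $v$, fix $\ell\le m$ distinct words with $e_j=v$, and fix one index in each of their bases $O_{e,j}$.

The selected vectors are independent and uniform on the sphere of $B_v$. They are therefore distributed as the normalized columns of a $b\times\ell$ standard Gaussian matrix $Y$. The chi-square tail bound and a $1/4$-net of the sphere of $\mathbb F^\ell$ give [15, Chapter 4]

$$\mathbb P\big(\|Y^*Y/b-I\|_{\mathrm{op}}>\delta/3\big)\le2\cdot81^m\exp(-c\,b\delta^2),$$

where $c>0$ is absolute. Outside this event, the matrix of normalized columns has squared operator norm at most $(1+\delta/3)/(1-\delta/3)\le1+\delta$. This is the inequality in condition 2.

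There are at most $kd\cdot d^{(k+2)m}$ selections. The total failure probability is thus at most

$$2kd\exp\big(O(b/L^2)-c\,b\delta^2\big),$$

with an implied constant that depends only on $k$. This is $o(1)$ when $L$ is large in terms of $k$ and $\delta$. $\square$

## B Proof details for Theorems 3.4 and 3.7

### B.1 Proof of Claim 3.5

Fix a tuple $(x^1,\dots,x^k)$ as in condition 3. The summands of $W$ are independent, and the summand of $e$ lies in $[0,c_e]$, where $c_e=\tau^k\prod_jx^j[e_j]$. Since $x^1[e_1]\le\eta$ and a word is determined by its last $k-1$ letters,

$$\sum_ec_e^2\le\tau^{2k}\eta^2\le\tau^6\eta^2=O(d^{-5/4}\log^3d).$$

By (6) and Hoeffding's inequality,

$$\mathbb P\Big(W>(1-\epsilon)\|x^1\|\|x^2\|+\frac\delta2\Big)\le\exp\big(-\Omega(d^{5/4}/\log^3d)\big).$$

The set of admissible tuples contains a $d^{-k}$-net of cardinality $\exp(O(d\log d))$. With probability $1-o(1)$, the displayed event occurs at no point of this net.

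Each factor in the definition of $W$ is bounded by one and is 1-Lipschitz in $x^j$. Moving to the nearest point of the net therefore changes each side of condition 3 by $O(N^{k-1}d^{-k})=o(1)$. This is absorbed by the remaining $\delta/2$. $\square$

### B.2 Proof of Claim 3.8

Let $\mathbb P_0$ be the law of $(\gamma^1,\dots,\gamma^k)$. Define $\mathbb P_1$ by drawing a uniform unit $\bigotimes_ja_j$ from $\mathcal G_i$ and adding $ua_j$ to each $\gamma^j$. Its density with respect to $\mathbb P_0$ is

$$\Lambda=\mathbb E_a\exp\Big(u\sum_j\langle a_j,\gamma^j\rangle-\frac{ku^2}2\Big).$$

By convexity, $\exp(u^2z)\le1+(z/k)\exp(ku^2)$ for $z\in[0,k]$. Apply this with $z=\sum_j|\langle a_j,a_j'\rangle|$, and use (8) and $\exp(ku^2)=d^{\epsilon/4}$. We obtain

$$\mathbb E_0\Lambda^2=\mathbb E_{a,a'}\exp\Big(u^2\sum_j\langle a_j,a_j'\rangle\Big)\le1+\sqrt{2k}\,d^{-\epsilon/4}.$$

The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $\frac12(\mathbb E_0\Lambda^2-1)^{1/2}$, which tends to zero.

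Under $\mathbb P_1$, the $k$ inner products with the factors of the drawn unit have law $\mathcal N(u,1)$. Since $u\to\infty$, they all exceed $u/2$ with probability $1-o(1)$. The event $\{\max_{E\in\mathcal G_i}|\langle E,\Gamma\rangle|\ge(u/2)^k\}$ thus has probability $1-o(1)$ under $\mathbb P_1$, and hence also under $\mathbb P_0$. The claim follows. $\square$
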